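# Last-Iterate Rates for Stochastic Proximal Algorithms with Arbitrary Sampled Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method that takes a gradient step on a sampled smooth convex function and then a proximal step on a sampled convex regularizer. Vaidyan, Friedlander and Alacaoglu proved an $\widetilde O(1/\sqrt T)$ rate for its last iterate when the regularizer is either fixed or Lipschitz, and asked whether Lipschitz continuity can be dropped. We show that it can. The regularizers may be any closed convex functions, including indicators of infinitely many sets, provided that they have multipliers of finite variance at one solution. The result covers all constant step sizes below $2/L$ as well as horizon-free decreasing ones, and it implies both earlier theorems up to absolute constants. For SGD with random projections, it gives objective error $\widetilde O(1/\sqrt T)$ and mean squared infeasibility $\widetilde O(1/T)$ without linear regularity. The linearly decaying step size, which is optimal for a fixed regularizer, can have error $\Omega(T^{-1/4})$ here. Decaying a relaxation parameter instead gives the optimal rates with no logarithm.

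## 1 Introduction

Regularizers and constraint sets in learning problems are often built from many simple pieces. The proximal operator of one piece is cheap, while that of the whole can be as hard as the original problem. We model this by

$$
\min_{x\in\mathbb R^n}\ h(x):=f(x)+g(x),\qquad f=\mathbb E f_\xi,\quad g=\mathbb E g_\xi ,
$$

where each $f_\xi$ is convex and $L$-smooth, and each $g_\xi$ is convex and may take the value $+\infty$. Given i.i.d. samples $\xi_t$, the randomized incremental proximal method [B11] is

$$
x_{t+1}=\operatorname{prox}_{\tau_t g_{\xi_t}}\big(x_t-\tau_t\nabla f_{\xi_t}(x_t)\big).\tag{RIPM}
$$

When $g_\xi\equiv g$, this is proximal SGD.

Vaidyan, Friedlander and Alacaoglu [VFA26] bounded the last-iterate error by $O(\ln T/\sqrt T)$ without assuming bounded gradient variance. Their Theorem 3.1 treats $g_\xi\equiv g$, and their Theorem 4.1 treats finitely many Lipschitz $g_\xi$. Both use a constant step of order $1/(L\sqrt T)$. They list the removal of the Lipschitz condition as an open direction, and single out the case of indicator functions.

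**A motivating example.** Consider least squares with order constraints along the edges $E$ of a directed graph:

$$
\min_x\ \frac1{2N}\sum_{i=1}^N(\langle a_i,x\rangle-b_i)^2\quad\text{subject to}\quad x^{(k)}\le x^{(l)}\ \text{ for all }(k,l)\in E .
$$

One iteration of (RIPM) reads one data point and projects onto one constraint. The gradient variance is unbounded and the regularizers are sampled indicators, so neither theorem of [VFA26] applies.

The contributions of this paper are the following.

- We bound the last iterate of (RIPM) for arbitrary closed convex $g_\xi$ (Theorem 3.1). The bound is within logarithmic factors of the usual rate for averaged iterates. It includes an anytime $\widetilde O(1/\sqrt T)$ rate and answers the question of [VFA26].
- For proximal SGD, the same theorem extends [VFA26, Theorem 3.1] to every step size below $2/L$. It also removes the dependence on $h(x_0)$ and $\|\nabla f(x^*)\|$. After tuning, the rate is $\widetilde O(LD^2/T+\sigma D/\sqrt T)$, where $D$ is the initial distance and $\sigma^2$ is the variance at the solution (Corollary 3.6).
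- A relaxed form of (RIPM) attains $O(1/\sqrt T)$ in the same generality (Theorem 4.1). The known way to remove the logarithm, linear decay of the step size, loses a power of $T$ here (Proposition 4.3).

**A note on presentation.** We prove the general theorem first and derive proximal SGD from it. The main text states the lemmas and explains their roles. All proofs are completed in the appendices.

## 2 Problem setting and main assumptions

All integrands are assumed normal, so the proximal maps are measurable. The point $x_0$ is deterministic and need not lie in $\operatorname{dom} g$. We write $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

**Assumption 1 (Problem).**

1. Each $f_\xi:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth.
2. Each $g_\xi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.
3. There are a point $x^*$ and measurable $u_\xi\in\partial g_\xi(x^*)$ such that $\mathbb E[\nabla f_\xi(x^*)+u_\xi]=0$. The values $f_\xi(x^*)$ and $g_\xi(x^*)$ are integrable, and
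$$\sigma^2:=\operatorname{Var}(\nabla f_\xi(x^*))+\operatorname{Var}(u_\xi)<\infty .$$

Item 3 is an optimality condition, so $x^*$ minimizes $h$. Put $h^*=h(x^*)$ and $D=\|x_0-x^*\|$.

If $g_\xi\equiv g$, we can take $u_\xi=-\nabla f(x^*)$ at any minimizer. Then $\sigma^2$ is at most the quantity $\sigma_*^2=\mathbb E\|\nabla f_\xi(x^*)\|^2$ of [VFA26]. For finitely many regularizers, the $u_\xi$ exist at any minimizer whenever the subdifferential sum rule holds. This includes real-valued regularizers and polyhedral constraints.

**Assumption 2 (Step sizes).** The positive sequence $(\tau_t)$ is nonincreasing, $((t+1)\tau_t)$ is nondecreasing, and $\tau_0L\le2-\delta$ for some $\delta\in(0,1]$.

This covers $\tau_t=\tau_0(t+1)^{-\alpha}$ for all $\alpha\in[0,1]$ and $\tau_0<2/L$.

With sampled constraints, $h(x_{T+1})$ can be infinite. We therefore bound the two quantities

$$
r_T:=\mathbb E\big[f(x_{T+1})+g_{\xi_T}(x_{T+1})\big]-h^*\qquad\text{and}\qquad \mathbb E\|x_{T+1}-x_T\|^2 .
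$$

For proximal SGD, $r_T$ is exactly $\mathbb Eh(x_{T+1})-h^*$. For indicators, $r_T$ is the error in $f$ and the second quantity controls infeasibility.

**Notation.** $\mathbb E_t$ denotes expectation given $\xi_0,\dots,\xi_{t-1}$. The symbol $\lesssim$ hides a factor that depends only on $\delta$, and hence an absolute factor when $\tau_0\le1/L$. We set

$$
\ell_T=1+\ln(T+1),\qquad R_T=\frac{D^2+\sigma^2\sum_{t=0}^T\tau_t^2}{(T+1)\tau_T},\qquad \Delta^2=\sup_{y,\ \tau>0}\frac{\operatorname{Var}(\operatorname{prox}_{\tau g_\xi}(y))}{\tau^2}.
$$

For a constant step, $R_T=D^2/(\tau(T+1))+\tau\sigma^2$ is the familiar rate of averaged SGD. We have $\Delta=0$ if $g_\xi\equiv g$, and $\Delta\le G$ if all $g_\xi$ are $G$-Lipschitz. We allow $\Delta=\infty$.

### 2.1 Variance control at the solution

Translate so that $x^*=0$, and subtract constants so that $f_\xi(0)=g_\xi(0)=0$. Then subtract $\langle\nabla f(0),\cdot\rangle$ from every $f_\xi$ and add it to every $g_\xi$. These changes preserve the iteration and the quantities $r_T,\sigma,\Delta$. All proofs use this normalization, under which

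$$
h^*=0,\quad f\ge0,\quad \mathbb E\nabla f_\xi(0)=\mathbb Eu_\xi=0,\quad \mathbb E\|\nabla f_\xi(0)\|^2+\mathbb E\|u_\xi\|^2=\sigma^2 .
$$

For one step of size $\tau$ from a point $x$, write

$$
p=\nabla f_\xi(x),\quad x^+=\operatorname{prox}_{\tau g_\xi}(x-\tau p),\quad q=\frac{x-\tau p-x^+}{\tau}\in\partial g_\xi(x^+),\quad v=p+q .
$$

Thus $x^+=x-\tau v$. Convexity and smoothness give, for all $z$ [N18, Theorem 2.1.5],

$$
\langle p,x-z\rangle\ge f_\xi(x)-f_\xi(z)+\tfrac1{2L}\|p-\nabla f_\xi(z)\|^2.\tag{2.1}
$$

We will also use the bounds

$$
\mathbb E\|p\|^2\le4Lf(x)+2\sigma^2,\qquad f(y)\le2f(x)+L\|y-x\|^2,\qquad \mathbb Eg_\xi(x^+)\ge-\tau\sigma\sqrt{\mathbb E\|v\|^2}.\tag{2.2}
$$

The first follows from (2.1) applied to the pair $(0,x)$. The second follows from the descent lemma and $\|\nabla f(x)\|^2\le2Lf(x)$. The third follows from $g_\xi(x^+)\ge\langle u_\xi,x-\tau v\rangle$.

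All expectations below are finite. Indeed, $\operatorname{prox}_{\tau g_\xi}(\tau u_\xi)=0$ gives $\|x^+\|\le\|x-\tau p-\tau u_\xi\|$. By induction, the iterates and the vectors $p,q$ are square integrable. Moreover, $\langle u_\xi,x^+\rangle\le g_\xi(x^+)\le\langle q,x^+\rangle$.

The difficulty is the displacement $\tau q$. It is $O(\tau)$ for a Lipschitz regularizer, but a projection does not become shorter when $\tau$ decreases. Absorbing $\tau^2\|q\|^2$ into the descent term, as [VFA26] do for the gradient, uses up a constant fraction of that term. Their last-iterate reduction then loses a power of $T$.

### 2.2 Related work

The table lists the closest last-iterate results that assume finite variance only at a solution.

| Result | Regularizer | Step size | Rate |
|---|---|---|---|
| [SK26] | none | constant, below $2/L$ | $\ell_T^3R_T$ |
| [VFA26] | fixed, or sampled and Lipschitz | $\Theta(1/\sqrt T)$ | $\ell_T/\sqrt T$ |
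| [VAF26] | fixed | $O(1/\sqrt t)$ | $\ell_T/\sqrt T$; $1/\sqrt T$ if $T$ is known |
| Section 3 | sampled, arbitrary | constant or decreasing, below $2/L$ | $\ell_T^3R_T$ |
| Section 4 | sampled, arbitrary | $\Theta(1/\sqrt T)$, with relaxation | $1/\sqrt T$ |

#### 2.2.1 A fixed regularizer

Comparing the trajectory with its own earlier iterates is the technique of Shamir and Zhang [SZ13]. Linear decay removes the resulting logarithm [ZG25, LZ24]. The works [GCKP25, ASSK25] dispensed with bounded variance for $g=0$, and [VFA26, VAF26] did so for a fixed $g$. Under bounded variance, Condat and Richtárik [CR26] determined the exact worst case of proximal SGD.

The closest work in technique is that of Schliserman and Koren [SK26], on unconstrained SGD with a constant step. They delete a block of samples, compare the two resulting trajectories, and combine the comparisons over dyadic block lengths. Our Lemma 3.5 follows their scheme, and our Theorem 3.1 has the order of their bound when $g=0$. The new ingredients are Lemma 3.3, which handles sampled extended-valued functions, and Lemma 3.4, which compares two proximal gradient steps of different sizes.

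#### 2.2.2 Sampled regularizers

Bianchi and Hachem [BH16] proved asymptotic convergence of stochastic forward–backward iterations. Patrascu and Irofti [PI21] gave rates under strong convexity. The classical analyses of gradient methods with random projections [N11, WB16] assume linear regularity, meaning that $\operatorname{dist}^2(x,\bigcap C_\xi)\le\kappa\,\mathbb E\operatorname{dist}^2(x,C_\xi)$.

Fercoq et al. [FANC19] replace regularity by square-integrable multipliers, as we do, but analyze averaged iterates of a smoothing method. For pure feasibility problems, where $f=0$, last-iterate rates for random projections follow from [SK26]. Relaxed projections appear in [WB16], and progressively damped updates give optimal rates for continual linear regression in [L25].

## 3 Randomized incremental proximal method

### 3.1 Statement of the result

**Theorem 3.1 (Last-iterate convergence).** *Let Assumptions 1 and 2 hold. For every $T\ge0$, the iterates of (RIPM) satisfy*

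$$
|r_T|\lesssim\ell_T^3R_T,\qquad \mathbb E\|x_{T+1}-x_T\|^2\lesssim\ell_T^2\,\tau_TR_T.\tag{3.1}
$$

*If $\Delta<\infty$, then also*

$$
r_T\lesssim(1+\tau_TL\ell_T^3)\,R_T+\ell_T\,\tau_T(\sigma^2+\Delta^2).\tag{3.2}
$$

The regularizers enter (3.1) only through $D$ and $\sigma$. For example, the horizon-free step $\tau_t=1/(L\sqrt{t+1})$ gives $R_T\le(LD^2+\ell_T\sigma^2/L)/\sqrt{T+1}$ at every $T$. The proof is in Appendix A.3.

### 3.2 Proof setup

Let $p_t,q_t,v_t$ be the vectors of Section 2.1 at iteration $t$, and let $P_t,Q_t,V_t$ be their $L^2$ norms. Put

$$
F_t=\mathbb Ef(x_t),\qquad \Gamma_t=\mathbb Eg_{\xi_t}(x_{t+1}),\qquad \epsilon_T=\tau_TR_T .
$$

Then $r_t=F_{t+1}+\Gamma_t$ and $\tau_T^2\sigma^2\le\epsilon_T$.

#### 3.2.1 One-iteration analysis

The next three lemmas are proved in Appendix A.1. The first shows that the quantities of interest are small on average over time.

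**Lemma 3.2 (Summability).** *Let $d_t=\tau_t(F_t+|\Gamma_t|)+\tau_t^2(P_t^2+Q_t^2)$. Then*

$$
\mathbb E\|x_{T+1}\|^2+\sum_{t=0}^Td_t\lesssim(T+1)\epsilon_T .
$$

An earlier iterate cannot serve as a reference point at time $t$, because it may lie outside $\operatorname{dom}g_{\xi_t}$. We use two reference points instead. For distances and for $f$, we use the conditional mean $z_s=\mathbb E_sx_{s+1}$. For $g_{\xi_t}$, we repeat iteration $s$ with the sample $\xi_t$.

**Lemma 3.3 (Comparison with an earlier iteration).** *Let $\nu_s=\mathbb E\|x_{s+1}-z_s\|^2$ and $b_t=\tau_t^2P_t^2+L\tau_t^3V_t^2$. For $s<t$,*

$$
\mathbb E\|x_{t+1}-z_s\|^2\le\mathbb E\|x_t-z_s\|^2-2\tau_t(r_t-r_s)+b_t+\nu_s .
$$

When the step size varies, a trajectory and its delayed copy apply different maps, so nonexpansiveness no longer keeps them close. The next lemma bounds the defect by a difference of function values, which Lemma 3.2 controls.

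**Lemma 3.4 (Two steps of different sizes).** *Using the same sample $\xi$, take a step of size $\tau$ from $x$ and a step of size $\tau'$ from $x'$. Let $\omega=f_\xi(x)+g_\xi(x^+)+\frac\tau2(\|q\|^2-\|p\|^2)$, and mark the quantities of the second step with primes. Then*

$$
\|x^+-x'^+\|^2+\Big(\frac{\tau+\tau'}L-\tau\tau'\Big)\|p-p'\|^2+\tau\tau'\|q-q'\|^2\le\|x-x'\|^2-2(\tau-\tau')(\omega-\omega').
$$

The quantity $\omega$ is the forward–backward envelope [PB13] of $f_\xi+g_\xi$ at $x$.

#### 3.2.2 Last-iterate reduction

With these lemmas, the dyadic comparison of [SK26] turns the average bound of Lemma 3.2 into a bound at the final time. The proof is in Appendix A.2.

**Lemma 3.5 (Size of the last step).** *For every $T\ge0$,*

$$
\tau_T^2P_T^2\lesssim\tau_T^2\sigma^2+\tau_TL\,\ell_T^2\epsilon_T,\qquad \tau_T^2V_T^2\lesssim\ell_T^2\epsilon_T .
$$

This bounds the errors $b_t$ and $\nu_s$ in Lemma 3.3 without using up any of the descent term. Suffix averaging [SZ13] then gives Theorem 3.1.

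### 3.3 Corollary for proximal SGD

**Corollary 3.6.** *Let Assumption 1 hold with $g_\xi\equiv g$. For every constant step $\tau\le(2-\delta)/L$,*

$$
\mathbb Eh(x_{T+1})-h^*\lesssim(1+\tau L\ell_T^3)\frac{D^2}{\tau(T+1)}+(\ell_T+\tau L\ell_T^3)\,\tau\sigma^2 .
$$

*In particular, $\tau=\min\{1/L,\ D/(\sigma\sqrt{T+1})\}$ gives*

$$
\mathbb Eh(x_{T+1})-h^*\lesssim\frac{\ell_T^3LD^2}{T+1}+\frac{\ell_T\,\sigma D}{\sqrt{T+1}} .
$$

This is (3.2) with $\Delta=0$. For $\tau=1/(3L\sqrt T)$, the factor $\tau L\ell_T^3$ is bounded, and the estimate becomes $(LD^2+\ell_T\sigma^2/L)/\sqrt T$. Up to an absolute constant, this implies [VFA26, Theorem 3.1].

For larger steps the improvement is polynomial. The argument of [VFA26] needs $\tau<1/(2L)$ and carries a factor $T^{4\tau L/(1+2\tau L)}$. Corollary 3.6 gives $\widetilde O(1/T)$ for every fixed $\tau<2/L$ when $\sigma=0$, even if $\nabla f(x^*)\ne0$.

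### 3.4 Corollaries for sampled regularizers

**Corollary 3.7 (Random projections).** *Let Assumption 1 hold, with $g_\xi$ the indicator of a closed convex set $C_\xi$. Let $\tau_t\equiv1/(L\sqrt{T+1})$ and $M=D^2+\sigma^2/L^2$. For a fresh sample $\xi$,*

$$
|\mathbb Ef(x_{T+1})-f(x^*)|\lesssim\frac{LM\ell_T^3}{\sqrt{T+1}},\qquad \mathbb E\operatorname{dist}^2(x_{T+1},C_\xi)\lesssim\frac{M\ell_T^2}{T+1}.
$$

*With $\tau_t=1/(L\sqrt{t+1})$, both bounds hold for all $T$ with $M=D^2+\ell_T\sigma^2/L^2$.*

This follows from (3.1) at times $T$ and $T+1$, because $\operatorname{dist}(x_{T+1},C_{\xi_{T+1}})\le\|x_{T+2}-x_{T+1}\|$.

For real-valued regularizers we can bound $h$ itself. The proof is in Appendix A.4.

**Corollary 3.8 (Real-valued regularizers).** *Let Assumption 1 hold, $T\ge1$, and $\tau_t\equiv\tau=1/(5L\sqrt T)$.*

1. *If every $g_\xi$ is $G$-Lipschitz, then $\mathbb Eh(x_{T+1})-h^*\lesssim\big(LD^2+\ell_T(\sigma^2+G^2)/L\big)/\sqrt T$.*
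2. *Suppose $g_\xi$ ranges over finitely many real-valued convex functions, of arbitrary growth. For each $\eta\in(0,1)$ there is a constant $c$, depending on $\eta$ and the problem but not on $T$, such that $h(x_{T+1})-h^*\le c\,\ell_T^3/\sqrt T$ with probability at least $1-\eta$.*

Up to an absolute constant, item 1 with $g_\xi=mg_j$ and $G=mL_g$ implies [VFA26, Theorem 4.1].

## 4 Relaxed incremental proximal method

### 4.1 Statement of the result

When the horizon is known, the logarithms can be removed at the same cost per iteration. Fix $\tau$ and iterate

$$
x_t^+=\operatorname{prox}_{\tau g_{\xi_t}}(x_t-\tau\nabla f_{\xi_t}(x_t)),\qquad x_{t+1}=x_t+\lambda_t(x_t^+-x_t),\qquad \lambda_t=\frac{T+1-t}{16(T+1)} .
$$

The output is the last proximal point $\hat x=x_T^+$.

**Theorem 4.1 (Last-iterate convergence, relaxed method).** *Let Assumption 1 hold and $\tau\le1/(8L\ell_T)$. With $R_T=D^2/(\tau(T+1))+\tau\sigma^2$,*

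$$
\big|\mathbb E[f(\hat x)+g_{\xi_T}(\hat x)]-h^*\big|\le600R_T,\qquad \mathbb E\|\hat x-x_T\|^2\le1200\,\tau R_T .
$$

Since $\ell_T\le2\sqrt{T+1}$, the step $\tau=1/(16L\sqrt{T+1})$ is admissible. It gives objective error $O((LD^2+\sigma^2/L)/\sqrt T)$. For indicators, the triangle inequality also gives

$$
\mathbb E\operatorname{dist}^2(\hat x,C_\xi)\le4\,\mathbb E\|\hat x-x_T\|^2=O\big((D^2+\sigma^2/L^2)/T\big).
$$

### 4.2 Proof setup

The mean direction $\mathbb Ev$ need not be a gradient. It nevertheless satisfies an approximate subgradient inequality for the finite potential

$$
\Psi(x)=f(x)+\mathbb E\big[g_\xi(x^+)+\tfrac\tau2\|q\|^2\big]+4\tau\sigma^2 .
$$

**Lemma 4.2 (Per-iteration progress).** *If $\tau L\le1/8$, then $\Psi\ge0$ and $\Psi(0)\le5\tau\sigma^2$. Moreover, for all $x,z$ and $\lambda>0$,*

$$
\mathbb E\|x-\lambda\tau v-z\|^2\le\|x-z\|^2-2\lambda\tau\big[(1-2\tau L-4\lambda)\Psi(x)-\Psi(z)\big].
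$$

The lost fraction $2\tau L+4\lambda_t$ of the descent term is small near the horizon. As a result, the last-iterate reduction costs only a constant factor. See Appendices B.1 and B.2.

### 4.3 Lower bounds

**Proposition 4.3.** *For every $T\ge0$ and $L,D>0$, there are problems with two sampled constraint sets that satisfy Assumption 1 and have the following properties.*

1. *On the first problem, where $\sigma>0$ can be prescribed, both methods have absolute objective error at least $\sigma D/\sqrt{8(T+1)}$ and mean squared infeasibility at least $D^2/(4(T+1))$. This holds for all step sizes and all relaxation parameters in $[0,1]$.*
2. *On the second problem $\sigma=0$, and (RIPM) with $\tau_t=\frac{c(T+1-t)}{L(T+1)^{3/2}}$ and any $c\in(0,1]$ satisfies*
$$\mathbb Ef(x_{T+1})-f(x^*)\ge\frac{LD^2}{256\,(T+1)^{1/4}}.$$

Item 1 shows that the powers of $T$ in Corollary 3.7 and Theorem 4.1 cannot be improved. Item 2 shows that the schedule of [LZ24, VAF26] does not carry over to sampled constraints. The proof is in Appendix B.3.

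## 5 Conclusions and perspectives

Finite variance at one solution suffices for near-optimal last-iterate rates when both the smooth term and the regularizer are sampled. Relaxation makes the rates optimal in $T$.

We have not optimized the constants and do not claim to improve the numerical constants of [VFA26]. Nor do we claim that the powers of $\ell_T$ in (3.1) are sharp. The proofs use i.i.d. sampling and a single sampled proximal map per iteration, so they do not cover random reshuffling or the BlockProx method treated in [VFA26].

## References

- [ASSK25] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.
- [B11] D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 2011.
- [BH16] P. Bianchi, W. Hachem. Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators. arXiv:1508.02845.
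- [CR26] L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- [FANC19] O. Fercoq, A. Alacaoglu, I. Necoara, V. Cevher. Almost surely constrained convex optimization. arXiv:1902.00126.
- [GCKP25] G. Garrigos, D. Cortild, L. Ketels, J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122.
- [L25] R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. 2025.
- [LZ24] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.
- [N11] A. Nedić. Random algorithms for convex minimization problems. *Math. Program.*, 2011.
- [N18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- [PB13] P. Patrinos, A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.
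- [PI21] A. Patrascu, P. Irofti. Stochastic proximal splitting algorithm for composite minimization. arXiv:1912.02039.
- [SK26] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- [SZ13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- [VAF26] K. K. T. Vaidyan, A. Alacaoglu, M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334.
- [VFA26] K. K. T. Vaidyan, M. P. Friedlander, A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489.
- [WB16] M. Wang, D. Bertsekas. Stochastic first-order methods with random constraint projection. *SIAM J. Optim.*, 2016.
- [ZG25] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.

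## Appendix A. Proofs for Section 3

### A.1 One-iteration lemmas

We have $x-\tau p-z=x^++\tau q-z$ for every $z$. Expanding the squared norm of both sides gives

$$
\|x^+-z\|^2=\|x-z\|^2-2\tau\langle p,x-z\rangle-2\tau\langle q,x^+-z\rangle+\tau^2\|p\|^2-\tau^2\|q\|^2.\tag{A.1}
$$

*Proof of Lemma 3.2.* Write $\tau=\tau_t$ and

$$
A=\mathbb E\langle p_t,x_t\rangle=\mathbb E\langle p_t-\nabla f_{\xi_t}(0),x_t\rangle .
$$

Convexity gives $A\ge F_t$, and co-coercivity gives $LA\ge\mathbb E\|p_t-\nabla f_{\xi_t}(0)\|^2$. By Young's inequality and $\tau L\le2-\delta$,

$$
\tau^2P_t^2\le(1+\tfrac\delta4)\tau^2LA+(1+\tfrac4\delta)\tau^2\sigma^2\le(2-\tfrac\delta2)\tau A+\tfrac5\delta\tau^2\sigma^2 .
$$

In particular, $\tau A\ge\frac12\tau^2P_t^2-\frac5{2\delta}\tau^2\sigma^2$. Hence

$$
2\tau A-\tau^2P_t^2\ge\tfrac\delta2\tau A-\tfrac5\delta\tau^2\sigma^2\ge\tfrac\delta4\tau F_t+\tfrac\delta8\tau^2P_t^2-\tfrac6\delta\tau^2\sigma^2 .
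$$

Next, convexity and (2.2) give $\mathbb E\langle q_t,x_{t+1}\rangle\ge\Gamma_t\ge-\tau\sigma(P_t+Q_t)$. Therefore

$$
\begin{aligned}
2\tau\,\mathbb E\langle q_t,x_{t+1}\rangle&\ge2\tau|\Gamma_t|-4\tau^2\sigma(P_t+Q_t)\\
&\ge2\tau|\Gamma_t|-\tfrac\delta{16}\tau^2P_t^2-\tfrac12\tau^2Q_t^2-\tfrac{72}\delta\tau^2\sigma^2 .
\end{aligned}
$$

Substituting both estimates into (A.1) with $z=0$ yields

$$
\mathbb E\|x_{t+1}\|^2+\tfrac\delta{16}d_t\le\mathbb E\|x_t\|^2+\tfrac{78}\delta\tau_t^2\sigma^2 .
$$

Summing over $t$ proves the lemma. ∎

*Proof of Lemma 3.3.* Let $w=\operatorname{prox}_{\tau_sg_{\xi_t}}(x_s-\tau_s\nabla f_{\xi_t}(x_s))$. The sample $\xi_t$ is independent of the past, $(x_s,\xi_t)$ has the law of $(x_s,\xi_s)$, and $z_s$ is a function of $x_s$. Hence

$$
\mathbb E_tw=z_s,\qquad \mathbb E\|w-z_s\|^2=\nu_s,\qquad \mathbb Eg_{\xi_t}(w)=\Gamma_s .
$$

Jensen's inequality gives $\mathbb Ef(z_s)\le F_{s+1}$. By convexity of $f$ and of $g_{\xi_t}$,

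$$
\mathbb E\langle p_t,x_t-z_s\rangle\ge F_t-F_{s+1},\qquad \mathbb E\langle q_t,x_{t+1}-z_s\rangle\ge\Gamma_t-\Gamma_s+\mathbb E\langle q_t,w-z_s\rangle .
$$

Put $e=\tau_t\nabla f(x_t)$. The descent lemma and $\mathbb E_tp_t=\nabla f(x_t)$ give

$$
2\tau_tF_t\ge2\tau_tF_{t+1}+2\mathbb E\|e\|^2+2\mathbb E\langle e,\tau_tq_t\rangle-L\tau_t^3V_t^2 .
$$

Insert these three bounds into (A.1) with $z=z_s$:

$$
\begin{aligned}
\mathbb E\|x_{t+1}-z_s\|^2\le{}&\mathbb E\|x_t-z_s\|^2-2\tau_t(r_t-r_s)+b_t\\
&+\mathbb E\big[-2\|e\|^2-2\langle\tau_tq_t,e+w-z_s\rangle-\|\tau_tq_t\|^2\big].
\end{aligned}
$$

The bracket is at most $\|e+w-z_s\|^2-2\|e\|^2$. Since $\mathbb E_t[w-z_s]=0$, the expectation of this bound is $\nu_s-\mathbb E\|e\|^2\le\nu_s$. ∎

*Proof of Lemma 3.4.* The same expansion as in (A.1) gives

$$
\begin{aligned}
\|x^+-x'^+\|^2={}&\|x-x'\|^2-2\langle\tau p-\tau'p',x-x'\rangle-2\langle\tau q-\tau'q',x^+-x'^+\rangle\\
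&+\|\tau p-\tau'p'\|^2-\|\tau q-\tau'q'\|^2 .
\end{aligned}
$$

Apply (2.1) in both directions with weights $\tau$ and $\tau'$, and do the same with the subgradient inequality for $g_\xi$:

$$
\begin{aligned}
\langle\tau p-\tau'p',x-x'\rangle&\ge(\tau-\tau')\big(f_\xi(x)-f_\xi(x')\big)+\tfrac{\tau+\tau'}{2L}\|p-p'\|^2,\\
\langle\tau q-\tau'q',x^+-x'^+\rangle&\ge(\tau-\tau')\big(g_\xi(x^+)-g_\xi(x'^+)\big).
\end{aligned}
$$

Finally, apply the identity

$$
\|\tau a-\tau'a'\|^2=\tau\tau'\|a-a'\|^2+(\tau-\tau')\big(\tau\|a\|^2-\tau'\|a'\|^2\big)
$$

to $(p,p')$ and to $(q,q')$. The terms containing $\tau-\tau'$ add up to $-2(\tau-\tau')(\omega-\omega')$. ∎

### A.2 Proof of Lemma 3.5

From (2.2), $\tau_tL\le2$ and the definition of $d_t$, we have

$$
\nu_t+\mathbb E\|z_t-x_t\|^2=\tau_t^2V_t^2\le2d_t,\qquad b_t\le5d_t,\qquad \tau_t|r_t|\le4d_t.\tag{A.2}
$$

For $t\le T$ we also have

$$
Q_t^2\le d_t/\tau_T^2,\qquad P_t^2\le2\sigma^2+4Ld_t/\tau_T.\tag{A.3}
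$$

If $T\le2$, the lemma follows from these bounds and $d_T\lesssim\epsilon_T$. Otherwise, let $K$ be the power of two with $4K\le T+1<8K$, and fix $1\le k\le K$.

*Step 1: a block with small displacement.* For $K\le s<2K$, sum Lemma 3.3 over $s<t<s+k$, starting from $\mathbb E\|x_{s+1}-z_s\|^2=\nu_s$. With (A.2) and $\tau_t\le\tau_s$, this gives

$$
\mathbb E\|x_{s+k}-x_s\|^2\le2\mathbb E\|x_{s+k}-z_s\|^2+2\mathbb E\|z_s-x_s\|^2\lesssim kd_s+\sum_{t=s+1}^{s+k-1}d_t .
$$

The average of the last expression over the $K$ values of $s$ is at most $(2k/K)\sum_{t\le T}d_t$. By Lemma 3.2, we can fix a deterministic $s\in[K,2K)$ such that

$$
\mathbb E\|x_{s+k}-x_s\|^2\lesssim k\epsilon_T.\tag{A.4}
$$

*Step 2: a delayed trajectory.* Set $\tilde x_s=x_s$ and, for $s\le t\le T-k$,

$$
\tilde x_{t+1}=\operatorname{prox}_{\tau_tg_{\xi_{t+k}}}\big(\tilde x_t-\tau_t\nabla f_{\xi_{t+k}}(\tilde x_t)\big).
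$$

This trajectory skips $k$ samples but keeps the original step sizes. Hence $(\tilde x_t,\xi_{t+k})$ has the law of $(x_t,\xi_t)$.

Apply Lemma 3.4 with the sample $\xi_{t+k}$ to $(x,\tau)=(\tilde x_t,\tau_t)$ and $(x',\tau')=(x_{t+k},\tau_{t+k})$. We estimate its terms as follows.

- By the reverse triangle inequality in $L^2$, $\mathbb E\|p-p'\|^2\ge(P_{t+k}-P_t)^2$ and $\mathbb E\|q-q'\|^2\ge(Q_{t+k}-Q_t)^2$.
- The coefficients of these two terms are at least $\delta\tau_T/L$ and $\tau_T^2$, respectively.
- By the definition of $d_t$, $|\mathbb E\omega|\le d_t/\tau_t$ and $|\mathbb E\omega'|\le d_{t+k}/\tau_{t+k}$.
- By Assumption 2, $0\le\tau_t-\tau_{t+k}\le\frac k{t+1}\tau_{t+k}\le\frac kK\tau_{t+k}$.

Take expectations and sum over $t$. The squared distances telescope, so (A.4) and Lemma 3.2 give

$$
\sum_{t=s}^{T-k}\Big[\frac{\delta\tau_T}L(P_{t+k}-P_t)^2+\tau_T^2(Q_{t+k}-Q_t)^2\Big]\le\mathbb E\|x_{s+k}-x_s\|^2+\frac{4k}K\sum_{t=0}^Td_t\lesssim k\epsilon_T.\tag{A.5}
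$$

Since $s\le2K-1\le T-2k$, this sum contains all indices $T-2k<t\le T-k$.

*Step 3: dyadic averages.* This step is the argument of [SK26, Lemma 1]. Suppose a nonnegative sequence $(a_t)$ satisfies

$$
\sum_{t=T-2k+1}^{T-k}(a_{t+k}-a_t)^2\le kB\qquad\text{for }k=1,2,4,\dots,K .
$$

Let $m_k$ be the mean of $a_{T-k+1},\dots,a_T$. By Cauchy–Schwarz,

$$
m_k-m_{2k}=\frac1{2k}\sum_{t=T-2k+1}^{T-k}(a_{t+k}-a_t)\le\frac{\sqrt B}2 .
$$

Summing over these $k$ and using $m_1=a_T$, we obtain

$$
a_T^2\lesssim\frac1{2K}\sum_{t=T-2K+1}^Ta_t^2+\ell_T^2B .
$$

By (A.5), this applies to $(Q_t)$ with $B\lesssim\epsilon_T/\tau_T^2$, and to $(P_t)$ with $B\lesssim L\epsilon_T/\tau_T$. Bounding the averages by (A.3) and Lemma 3.2 gives

$$
\tau_T^2Q_T^2\lesssim\ell_T^2\epsilon_T,\qquad \tau_T^2P_T^2\lesssim\tau_T^2\sigma^2+\tau_TL\ell_T^2\epsilon_T .
$$

The bound on $V_T\le P_T+Q_T$ follows from $\tau_T^2\sigma^2\le\epsilon_T$ and $\tau_TL\le2$. ∎

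### A.3 Proof of Theorem 3.1

The second bound in (3.1) is part of Lemma 3.5. Let $t_0=\lceil T/2\rceil$ and

$$
\mathcal E=\max_{t_0\le t\le T}\max\{b_t,\nu_t\}.
$$

For $t_0\le t\le T$ we have $\tau_t\le2\tau_T$ and $\epsilon_t\le2\epsilon_T$. Lemma 3.5 at time $t$ therefore gives

$$
b_t\lesssim\tau_T^2\sigma^2+\tau_TL\ell_T^2\epsilon_T,\qquad \nu_t\lesssim\ell_T^2\epsilon_T .
$$

Nonexpansiveness gives $\|x_{t+1}-\operatorname{prox}_{\tau_tg_{\xi_t}}(x_t)\|\le\tau_t\|p_t\|$, so also $\nu_t\le2\tau_t^2P_t^2+2\tau_t^2\Delta^2$. We thus have the two bounds

$$
\mathcal E\lesssim\ell_T^2\epsilon_T,\qquad \mathcal E\lesssim\tau_T^2(\sigma^2+\Delta^2)+\tau_TL\ell_T^2\epsilon_T.\tag{A.6}
$$

Let $S_s=\sum_{t=s}^T\tau_t$ and $\bar r_s=S_s^{-1}\sum_{t=s}^T\tau_tr_t$. For $t_0\le s<T$, sum Lemma 3.3 over $s<t\le T$:

$$
2S_{s+1}(\bar r_{s+1}-r_s)\le\nu_s+2(T-s)\mathcal E\le3(T-s)\mathcal E .
$$

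Since $S_{s+1}\ge(T-s)\tau_T$ and $\tau_s/S_s\le2/(T-s+1)$,

$$
\bar r_{s+1}-\bar r_s=\frac{\tau_s}{S_s}(\bar r_{s+1}-r_s)\le\frac{3\mathcal E}{\tau_T(T-s+1)} .
$$

Now sum over $s$. We have $\bar r_T=r_T$ and $S_{t_0}\ge(T+1)\tau_T/2$, so (A.2) and Lemma 3.2 give

$$
r_T\le\frac4{S_{t_0}}\sum_{t=0}^Td_t+\frac{3\ell_T\mathcal E}{\tau_T}\lesssim R_T+\frac{\ell_T\mathcal E}{\tau_T}.
$$

The two bounds in (A.6) yield the upper bounds on $r_T$ in (3.1) and (3.2).

For the lower bound, use $F_{T+1}\ge0$, (2.2), Lemma 3.5 and $\tau_T\sigma^2\le R_T$:

$$
-r_T\le\tau_T\sigma V_T\lesssim\ell_T\,\sigma\sqrt{\tau_TR_T}\le\ell_TR_T .\qquad∎
$$

### A.4 Proof of Corollary 3.8

*Item 1.* The function $g-g_{\xi_T}$ is $2G$-Lipschitz, and its value at $z_T$ has mean zero. Hence

$$
\mathbb Eh(x_{T+1})\le r_T+2G\sqrt{\nu_T}\le r_T+\tau G^2+\mathcal E/\tau .
$$

Apply (3.2) and the second bound in (A.6), using $\Delta\le G$ and $\tau L\ell_T^3\lesssim1$.

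*Item 2.* By Lemma 3.2, $\mathbb E\|x_T\|^2$ and $\mathbb E\|x_{T+1}\|^2$ are bounded independently of $T$. Choose an open ball $U$ around $0$, independent of $T$, such that the event $\mathcal A=\{x_T,x_{T+1}\in U\}$ has probability at least $1-\eta/2$.

The functions $\varphi_\xi=g_\xi-\langle u_\xi,\cdot\rangle$ are nonnegative and convex, and their mean is $g$. They share a Lipschitz constant $G$ on $U$. On $\mathcal A$ we have $g(x_{T+1})\le g(x_T)+G\|x_{T+1}-x_T\|$. Whenever $x_T\in U$, the subgradient inequality at $x_T$ gives

$$
g(x_T)=\mathbb E_T\varphi_{\xi_T}(x_T)\le\mathbb E_T\big[\varphi_{\xi_T}(x_{T+1})+G\|x_{T+1}-x_T\|\big].
$$

Also, $\mathbb E\varphi_{\xi_T}(x_{T+1})\le\Gamma_T+\sigma\tau V_T$. Since $f$, $g$ and $\varphi_\xi$ are nonnegative,

$$
\mathbb E[\mathbf 1_{\mathcal A}\,h(x_{T+1})]\le r_T+(\sigma+2G)\tau V_T=O(\ell_T^3/\sqrt T).
$$

Markov's inequality at level $\eta/2$ completes the proof. ∎

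## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Fix $x$, and let $P,Q,V$ be the $L^2$ norms of $p,q,v$. By (2.2) and $\tau L\le1/8$,

$$
\mathbb Eg_\xi(x^+)\ge-\tfrac\tau4(P^2+Q^2)-2\tau\sigma^2,\qquad \tfrac14f(x)\ge\tfrac\tau2P^2-\tau\sigma^2.\tag{B.1}
$$

Consequently,

$$
\Psi(x)\ge\tfrac34f(x)+\tfrac\tau4(P^2+Q^2)+\tau\sigma^2,\qquad \tau Q^2\le4\Psi(x),\qquad \tau V^2\le8\Psi(x).\tag{B.2}
$$

At $x=0$, compare the proximal objective at its minimizer $x^+$ with its value at $0$. This gives $g_\xi(x^+)+\frac\tau2\|q\|^2\le\frac\tau2\|\nabla f_\xi(0)\|^2$, and hence $\Psi(0)\le5\tau\sigma^2$.

Let $p',q',v'$ belong to the step from $z$ with the same $\tau$ and $\xi$. Since $x-z=x^+-z^++\tau(v-v')$,

$$
\langle v,x-z\rangle=\langle p,x-z\rangle+\langle q,x^+-z^+\rangle+\tau\langle q,q-q'\rangle+\tau\langle q,p-p'\rangle .
$$

Bound the first term by (2.1) and the second by convexity of $g_\xi$. For the last two terms, use

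$$
\langle q,q-q'\rangle\ge\tfrac12\big(\|q\|^2-\|q'\|^2\big),\qquad \tau\langle q,p-p'\rangle\ge-\tfrac1{2L}\|p-p'\|^2-\tfrac{L\tau^2}2\|q\|^2 .
$$

Taking expectations and using (B.2),

$$
\mathbb E\langle v,x-z\rangle\ge\Psi(x)-\Psi(z)-\tfrac{L\tau^2}2Q^2\ge(1-2\tau L)\Psi(x)-\Psi(z).
$$

To finish, expand $\|x-\lambda\tau v-z\|^2$ and use $\lambda^2\tau^2V^2\le8\lambda^2\tau\Psi(x)$. ∎

### B.2 Proof of Theorem 4.1

Define

$$
\psi_t=\mathbb E\Psi(x_t),\qquad \mu_t=2\tau L+4\lambda_t\le\tfrac12,\qquad \Lambda_s=\sum_{t=s}^T\lambda_t,\qquad W_s=\frac1{\Lambda_s}\sum_{t=s}^T\lambda_t(1-\mu_t)\psi_t .
$$

Apply Lemma 4.2 conditionally at each iteration. Summing over $0\le t\le T$ with $z=0$, and using $\Lambda_0=(T+2)/32$, gives

$$
W_0\le\frac{D^2}{2\tau\Lambda_0}+5\tau\sigma^2\le16R_T .
$$

Summing over $s\le t\le T$ with $z=x_s$ gives $W_s\le\psi_s$. Therefore, for $s<T$,

$$
\Lambda_{s+1}W_{s+1}=\Lambda_sW_s-\lambda_s(1-\mu_s)\psi_s\le(\Lambda_{s+1}+\lambda_s\mu_s)W_s .
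$$

With $k=T-s$ we have $\lambda_s/\Lambda_{s+1}=2/k$. Hence

$$
\sum_{s=0}^{T-1}\frac{\lambda_s\mu_s}{\Lambda_{s+1}}=\sum_{k=1}^T\frac2k\Big(2\tau L+\frac{k+1}{4(T+1)}\Big)\le4\tau L\ell_T+1\le\frac32 .
$$

It follows that $\psi_T\le2W_T\le2\exp(3/2)\,W_0\le144R_T$.

Finally, (2.2), (B.1) and (B.2) show that, for every $x$,

$$
-2\Psi(x)\le\mathbb E[f(x^+)+g_\xi(x^+)]\le\Psi(x)+f(x)+L\tau^2V^2\le4\Psi(x),
$$

and $\mathbb E\|x^+-x\|^2\le8\tau\Psi(x)$. Taking $x=x_T$ proves both claims. ∎

### B.3 Proof of Proposition 4.3

In both problems, $f_\xi\equiv f$ and one of the two sets is drawn with probability $\pi=1/(2(T+1))$. We call it the rare set. Note that $(1-\pi)^{T+1}\ge1/2$.

*Item 1.* On $\mathbb R$, let $f(x)=-ax$ with $a>0$, and let $x_0=D$. The rare set is $(-\infty,0]$ and the other set is $(-\infty,D]$. Assumption 1 holds at $x^*=0$, with $u_\xi=a/\pi$ for the rare set and $u_\xi=0$ otherwise. Thus

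$$
\sigma^2=a^2(1/\pi-1)\le2(T+1)a^2,
$$

and $a$ can be chosen to give any $\sigma>0$.

All iterates lie in $[0,D]$. With probability at least $1/2$, the rare set is never drawn and the output equals $D$. The absolute objective error is therefore at least $aD/2$, and the mean squared infeasibility is at least $\pi D^2/2$.

*Item 2.* On $\mathbb R^2$, let $f(x)=\frac L2(x^{(2)})^2$ and $x_0=(D,0)$. The rare set is the line $x^{(1)}=x^{(2)}$ and the other set is $\mathbb R^2$. Assumption 1 holds with $x^*=0$ and $\sigma=0$.

Let $k=\lfloor(T+1)^{3/4}\rfloor$. The last $k-1$ step sizes sum to

$$
\frac{c\,k(k-1)}{2L(T+1)^{3/2}}\le\frac1{2L}.
$$

With probability $k\pi(1-\pi)^T\ge k/(4(T+1))$, the line is drawn exactly once, at one of the last $k$ iterations. On this event the iterate stays at $(D,0)$ until it is projected to $(D/2,D/2)$. The remaining steps multiply its second coordinate by $\prod(1-\tau_tL)\ge1/2$, so $f(x_{T+1})\ge LD^2/32$.

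Since $f\ge0$ and $k\ge(T+1)^{3/4}/2$,

$$
\mathbb Ef(x_{T+1})\ge\frac{kLD^2}{128(T+1)}\ge\frac{LD^2}{256\,(T+1)^{1/4}}.\qquad∎
$$
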